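# Optimal Simple Regret for Gaussian Process Bandits with Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider maximizing a function $f$ on a $d$-dimensional domain from $N$ noisy evaluations, where $f$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel. Vakili et al. (2021) obtained a simple regret of $N^{-\nu/(2\nu+d)}$ times a power of $\log N$, with an algorithm that is given the kernel and hence its smoothness $\nu$. We give an algorithm that is not told the smoothness, the lengthscale, the norm or the noise level. At any fixed confidence level, its simple regret is at most $(C+o(1))(\log\log N/N)^{\nu/(2\nu+d)}$, with an explicit $C$. We prove that no algorithm improves on this bound, even in the constant, except on a set of values of $\nu$ of vanishing measure. Unknown smoothness therefore costs a factor of order exactly $\log\log N$ in the number of samples. The upper bound rests on confidence lists for Gaussian process models, which apply to general kernels.

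## 1 Introduction

Many tasks, from tuning a training pipeline to calibrating a simulator, amount to maximizing a function that can be evaluated only a limited number of times, and only with noise. Gaussian process (GP) models are a standard tool for such tasks. Their guarantees usually presume that the kernel is known, although the smoothness of the objective is seldom known in practice.

The setting is the following. An algorithm chooses points $x_1,\dots,x_N$ in a domain $\mathcal X\subset\mathbb R^d$, one at a time, and receives a noisy value of $f$ at each. It then recommends a point $\hat x_N$. Its *simple regret* is $\max f-f(\hat x_N)$. The function $f$ is fixed and has bounded norm in an RKHS.

Vakili et al. (2021, Theorem 3) analyzed Maximum Variance Reduction (MVR), which samples where the posterior variance is largest and recommends the maximizer of the posterior mean. Under sub-Gaussian noise, they bounded its regret by $O(\sqrt{\gamma_N\log(N^d/\delta)/N})$ with probability $1-\delta$, where $\gamma_N$ is the maximal information gain. For the Matérn-$\nu$ kernel this has the optimal polynomial order $N^{-\nu/(2\nu+d)}$. The bound carries a power of $\log N$, and the algorithm takes the kernel as input. We remove both features and determine exactly what remains.

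### 1.1 Main Results

We first construct *confidence lists* for GP models (Theorem 1). A confidence list consists of $m$ points, taken from $J$ cells of the domain, at least one of which is nearly optimal. Its accuracy depends on $\log(J/m)$, whereas the width of a uniform confidence interval depends on $\log J$.

We then build an algorithm, Shared Screening, in which $K$ candidate models draw their lists from the same observations. Its regret bound holds for general kernels (Theorem 2). For the Matérn family it yields an algorithm whose only inputs are $\mathcal X$, $N$ and $\delta$, and whose regret, with probability $1-\delta$, is at most

$$
(1+o(1))\,C_{\nu,l,d}\,B^{\frac d{2\nu+d}}\left(\frac{2(1-\delta)R^2|\mathcal X|\big(\sqrt{\log\log N}+\sqrt{\log(1/\delta)}\big)^2}{N}\right)^{\frac{\nu}{2\nu+d}}
$$

(Theorem 3). Here $l$ is the lengthscale, $B$ the norm bound and $R$ the noise level. The constant $C_{\nu,l,d}$ is explicit. Light-tailed noise is covered at no extra cost.

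Finally, we prove a matching lower bound, including the constant and the factor $1-\delta$. Any randomized sequential algorithm can beat this expression by a fixed factor only on a set of $\nu$ whose measure tends to zero (Theorem 4).

**Table 1.** The factor multiplying $N^{-\nu/(2\nu+d)}$ in the simple regret, for fixed $\delta$.

| Method | Needs $\nu$ | Factor |
|---|---|---|
| MVR, with the bound on $\gamma_N$ of Janz et al. (2026) | yes | $\sqrt{\log N}$ |
| Ma and Scarlett (2026), via cumulative regret | yes | $1$ if $\nu<2$; $\sqrt{\log N}$ if $\nu\ge2$ |
| Maximizing an adaptive sup-norm estimator | no | $(\log N)^{\nu/(2\nu+d)}$ |
| Theorems 3 and 4 | no | $(\log\log N)^{\nu/(2\nu+d)}$, with the optimal constant |

### 1.2 Literature Review

The analysis of GP bandits through $\gamma_N$ goes back to Srinivas et al. (2010). Scarlett et al. (2017) and Cai and Scarlett (2021) proved lower bounds for known kernels. Iwazaki and Takeno (2025) improved the dependence of MVR on the RKHS norm. Janz et al. (2026) showed that $\gamma_N\asymp N^{d/(2\nu+d)}$ for Matérn kernels. Ma and Scarlett (2026) proved a lower bound for general kernels and determined the order of the minimax cumulative regret for Matérn kernels with $\nu<2$.

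When the smoothness is unknown, cumulative regret deteriorates by a power of $N$ (Locatelli and Carpentier, 2018; Liu and Singh, 2023). For simple regret, Grill et al. (2015) and Bartlett et al. (2019) adapt to unknown local smoothness at the cost of powers of $\log N$. One can also maximize an adaptive estimator of $f$ in the sup norm, which gives the third row of Table 1 (see Tsybakov, 1998, for the white noise model). An iterated logarithm is known to be the price of adaptation in nonparametric testing (Spokoiny, 1996), where the statistician does not choose the samples. To our knowledge, neither an upper nor a lower bound with this price was known for optimization.

Several of our ingredients are borrowed. The splitting of the posterior variance into bias and noise is Proposition 1 of Vakili et al. (2021). Running one procedure per candidate smoothness and comparing the outputs follows Grill et al. (2015). The halving step is median elimination (Even-Dar et al., 2002). Spending most of the budget on one aggressive screening round is an idea of Hassidim et al. (2020) for finitely many arms. The extremal filter behind our constant comes from optimal recovery (Donoho, 1994; Tsybakov, 1998; Klemelä and Tsybakov, 2001). The lower bound combines bump functions (Scarlett et al., 2017), the second moment method for mixtures (Ingster and Suslina, 2003), and a pigeonhole argument over scales of the kind used to prove regularity lemmas.

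### 1.3 Organization

Section 2 fixes the setting and Section 3 introduces confidence lists. Section 4 contains the algorithm and the regret bounds, and Section 5 discusses their limits. All proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be a convex body, that is, a compact convex set with volume $|\mathcal X|>0$. A possibly randomized algorithm selects $x_n$ based on the past and observes $y_n=f(x_n)+\epsilon_n$. After at most $N$ observations it outputs $\hat x_N$. With $x^*$ a maximizer of $f$, the simple regret is $r_N=f(x^*)-f(\hat x_N)$.

### 2.1 Gaussian Processes

Fix a continuous kernel $k$, a parameter $\lambda>0$ and a design $X_n=(x_1,\dots,x_n)$ with observations $Y_n$. Put $Z_n(x)=(k(X_n,X_n)+\lambda^2I)^{-1}k(X_n,x)$. The posterior mean and covariance are

$$
\mu_n(x)=Z_n(x)^\top Y_n,\qquad k_n(x,x')=k(x,x')-Z_n(x)^\top k(X_n,x').
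$$

We write $\sigma_n^2(x)=k_n(x,x)$ and $\Delta_n^2(x,x')=\sigma_n^2(x)+\sigma_n^2(x')-2k_n(x,x')$. The function $\Delta_n$ is a pseudometric. The maximal information gain is $\gamma_N=\sup_{X_N}\frac12\log\det(I+\lambda^{-2}k(X_N,X_N))$.

### 2.2 Regularity Assumptions on $f$ and on Noise

**Assumption 1.** The function $f$ belongs to the RKHS $H_k$, and $\|f\|_{H_k}\le B$.

**Assumption 2.** The noise terms are i.i.d. and independent of the algorithm's randomization. For some $R>0$ and $\tau_0\in(0,\infty]$, we have $\mathbb E e^{t\epsilon_n}\le e^{t^2R^2/2}$ whenever $|t|\le\tau_0$.

The case $\tau_0=\infty$ is sub-Gaussian noise, and finite $\tau_0$ is light-tailed noise. We use the following Chernoff bound. If $\mathbb Ee^{tX}\le e^{t^2/2}$ for $|t|\le\tau$, then the choice $t=\min\{\sqrt{2y},\tau\}$ gives

$$
\mathbb P\big(X>\sqrt{2y}+2y/\tau\big)\le e^{-y},\qquad y>0. \tag{1}
$$

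### 2.3 Matérn Kernels and the Benchmark Rate

The Matérn kernel with smoothness $\nu$ and lengthscale $l$ is $k(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}S(\omega)\,d\omega$, where

$$
S(\omega)=c_{\nu,l}\Big(\frac{2\nu}{l^2}+|\omega|^2\Big)^{-\nu-d/2},\qquad c_{\nu,l}=\frac{\Gamma(\nu+d/2)(2\nu/l^2)^\nu}{\pi^{d/2}\Gamma(\nu)}.
$$

If $g(x)=\int e^{\mathrm i\omega\cdot x}\tilde g(\omega)\,d\omega$, its restriction to $\mathcal X$ satisfies $\|g\|_{H_k}^2\le\int|\tilde g|^2/S$. Define

$$
\alpha=\frac d{2\nu+d},\qquad I_\nu=\int_{\mathbb R^d}\frac{d\omega}{1+|\omega|^{2\nu+d}}=\frac{\pi^{d/2}}{\Gamma(1+d/2)}\,\frac{\pi\alpha}{\sin\pi\alpha}.
$$

Let $L_N=\log\log N$ and $\beta_N=\sqrt{2L_N}+\sqrt{2\log(1/\delta)}$. The benchmark rate $\bar r_N>0$ is given by

$$
\bar r_N^{\,2}=\frac{I_\nu}{\alpha^\alpha(1-\alpha)^{1-\alpha}}\,\big(c_{\nu,l}B^2\big)^\alpha\left(\frac{(1-\delta)R^2|\mathcal X|\beta_N^2}{(2\pi)^dN}\right)^{1-\alpha}. \tag{2}
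$$

## 3 Confidence Lists for Gaussian Process Models

In this section and in §4.1–4.2, the domain may be any compact set and $k$ any continuous kernel. The design $X_n$ is fixed before any observation is made. We work with a partition that is fine in the posterior metric.

**Assumption 3.** There are $s>0$, $u\in(0,1]$, $C_0\ge1$ and a partition of the domain into nonempty cells $A_1,\dots,A_J$ such that:

1. $\sup_x\sigma_n(x)\le s$;
2. each cell has $\Delta_n$-diameter at most $us$;
3. for every integer $j\ge1$, each cell is a union of at most $C_0^j$ sets of $\Delta_n$-diameter at most $2^{-j}us$.

We call the partition *$\Lambda$-balanced* if every cell contains at least $\lambda^2/(\Lambda s^2)$ design points.

### 3.1 Confidence Lists under Light-Tailed Noise

Fix points $c_i\in A_i$ and an integer $1\le m\le J$. Let $z_i$ maximize $\mu_n$ on the closure of $A_i$, and give cell $i$ the score

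$$
U_i=\mu_n(z_i)-R\theta\|Z_n(c_i)\|,\qquad \theta=\sqrt{2\log(J/m)}.
$$

The *confidence list* $\mathcal L$ consists of the points $z_i$ of the $m$ cells with the highest scores. Ties are broken arbitrarily throughout.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1/2]$. Put $\beta=\theta+\sqrt{2\log(1/\delta)}$ and $\tau=\tau_0R\lambda/s$.*

*(a) There is $C$, depending only on $C_0$, such that if $\tau\ge\beta$, then with probability at least $1-\delta$,*

$$
f(x^*)-\max_{\mathcal L}f\le s\,(2B+CR\beta/\lambda).
$$

*(b) For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$ and $C_0$, with the following property. Suppose that the partition is $\Lambda$-balanced and $\min\{1/u,\ \beta,\ m/\Lambda,\ \tau/\beta\}\ge C_\eta$. Then with probability at least $1-\delta$,*

$$
f(x^*)-\max_{\mathcal L}f\le(1+9\eta)\,s\sqrt{B^2+R^2\beta^2/\lambda^2}.
$$

The proof, in Appendix A, shows that fewer than $m$ scores substantially overestimate $f$. In part (b), the balance condition implies that only a few cells have a large bias, and that the noise terms of most pairs of cells are nearly uncorrelated.

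### 3.2 Comparison with the Existing Confidence Intervals

The intervals of Vakili et al. (2021) are made to hold at every point of a discretization, because a single overestimate can mislead MVR. A list tolerates $m-1$ overestimates, which is why $J/m$ takes the place of the size of the discretization. In part (b) the bias is also paid only once, at $x^*$. In exchange, more samples are needed to find the good entry of the list.

## 4 Shared Screening and Simple Regret

### 4.1 Shared Screening Algorithm

A *model* consists of a kernel, values of $\lambda$ and $R$, a partition with points $c_i$, and a list size $m$.

**Algorithm 1 (Shared Screening).** The inputs are a design $X_n$, a collection of $K$ models and an integer $n'$.

1. Take one observation at each point of $X_n$.
2. Compute the confidence list of every model from these same observations.
3. Reduce each list to one finalist, as follows. Pad it with repeated entries to size $m'$, the least power of two with $m'\ge m$. In round $j=1,\dots,\log_2m'$, take $n_j=\lfloor n'(3/2)^{j-1}/(4m')\rfloor$ new samples of each remaining entry, and keep the half with the larger averages.
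4. Take $n'$ new samples of each finalist, and return the one with the largest average.

The algorithm uses at most $n+2Kn'$ observations.

### 4.2 Regret Analysis

**Theorem 2.** *Suppose that one of the $K$ models satisfies the hypotheses of Theorem 1(a) or 1(b), with $8m\le n'$. Let $E$ be the corresponding bound in Theorem 1, and let $Q=(m\log(1/\delta)+\log K)/n'$. With probability at least $1-3\delta$, the regret of Algorithm 1 is at most*

$$
E+C\big(R\sqrt Q+Q/\tau_0\big),
$$

*where $C$ is an absolute constant.*

The proof is in Appendix B. With $K$ models, each list must be $K$ times shorter to fit the budget. This adds only $\log K$ to $\log(J/m)$.

**Remark 1.** Take $K=1$, sub-Gaussian noise and $k(x,x)\le1$. Let $X_n$ be the MVR design with $n=\lfloor N/2\rfloor$, for which one may take $s^2\asymp\gamma_N/N$ (Vakili et al., 2021, Appendix E). With $m=\min\{J,\lceil\gamma_N\rceil\}$ and $n'=\lfloor N/4\rfloor$, Theorem 2 gives

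$$
r_N=O\left(\sqrt{\frac{\gamma_N}N\log\frac{J}{m\delta}}\right).
$$

For a Hölder continuous kernel, small cubes satisfy Assumption 3 with $J$ polynomial in $N$. The order obtained by Vakili et al. is thus recovered for such kernels, and it improves whenever a partition with $\log(J/m)=o(\log N)$ exists.

### 4.3 Optimal Simple Regret with Unknown Matérn Kernels

We need one design that serves all Matérn kernels. Let $\mathcal X'\subset\mathcal X$ be a finite union of convex bodies, and let $\rho>0$. The *lattice design of density $\rho$* has two parts. The first consists of the points of $\rho^{-1/d}\mathbb Z^d$ in $\mathcal X'$. The second consists of the points of $(\rho\sqrt{\log N})^{-1/d}\mathbb Z^d$ in $\mathcal X'$ that lie within distance $2/\log N$ of $\partial\mathcal X'$.

The $t$-neighborhood of $\partial\mathcal X'$ has volume $O(t)$ as $t\to0$. Hence, for $\rho\asymp N$, the design has $(1+o(1))\rho|\mathcal X'|$ points.

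**Proposition 1.** *Let $(\nu,l)$ range over a compact subset of $(0,\infty)^2$, and put $\nu_0=\frac12\min\{1,\min\nu\}$. Use the lattice design with $\rho\asymp N$, and let $1\lesssim\lambda^2\lesssim\log N$. Define $h$ and $s_0$ by*

$$
(2\pi)^dc_{\nu,l}\,\rho\,h^{2\nu+d}=\lambda^2,\qquad s_0^2=c_{\nu,l}I_\nu h^{2\nu}. \tag{3}
$$

*Then, uniformly as $N\to\infty$, for all $x,x'\in\mathcal X'$ with $|x-x'|\le h$,*

$$
\sigma_n(x)\le(1+o(1))s_0,\qquad \Delta_n(x,x')\le Cs_0\big(|x-x'|/h\big)^{\nu_0}.
$$

The proof is in Appendix C. A grid of $(\log N)^{1+o(1)}$ models resolves all four unknown parameters, which leads to our main upper bound.

**Theorem 3.** *There is an algorithm whose only inputs are $\mathcal X$, $N$ and $\delta\in[1/N,1/2]$, with the following property. Whenever Assumptions 1 and 2 hold with a Matérn kernel,*

$$
\mathbb P\big(r_N\le(1+o(1))\,\bar r_N\big)\ge1-\delta .
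$$

*As $N\to\infty$, the $o(1)$ term is uniform over $f$, the noise law, $\delta$, parameters $(\nu,l,B,R)$ in compact subsets of $(0,\infty)^4$, and $\tau_0$ bounded away from zero.*

The proof is in Appendix D. The factor $1-\delta$ in (2) is gained by ignoring a random part of the domain. An algorithm can of course be tuned to one value of $\nu$. The next theorem shows that such values are exceptional.

**Theorem 4.** *Fix $l,B,R>0$, $0<\nu_-<\nu_+$ and $\eta\in(0,1)$, and let the noise be $\mathcal N(0,R^2)$. For all sufficiently large $N$, every $\delta\in[1/N,1/2]$ and every algorithm, the set*

$$
\mathcal V=\Big\{\nu\in[\nu_-,\nu_+]:\ \sup_{\|f\|_{H_k}\le B}\mathbb P\big(r_N>(1-\eta)\bar r_N\big)\le\delta\Big\}
$$

*has outer Lebesgue measure at most $(\log N)^{-\eta^2/128}$. Here $k$ and $\bar r_N$ are those associated with $\nu$.*

Each $\nu$ has its own spatial scale at which a bump is hardest to find. To locate such a bump, an algorithm must be ready to concentrate its samples at that scale. A fixed budget allows this only rarely at most of the roughly $\log N$ scales. Appendix E contains the proof.

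As in Vakili et al. (2021), we also state a consequence for the expected regret. It is proved in Appendix F.

**Corollary 1.** *There is an algorithm whose only inputs are $\mathcal X$ and $N$ such that, under Assumptions 1 and 2 with any Matérn kernel,*

$$
\sup_{\|f\|_{H_k}\le B}\mathbb E\,r_N=O\big((\log\log N/N)^{\nu/(2\nu+d)}\big).
$$

*For Gaussian noise, fixed $l,B,R$ and any sequence of algorithms, the set of $\nu$ for which $O$ can be replaced by $o$ has measure zero.*

**Remark 2.** The iterated logarithm is due entirely to the unknown parameters. If they are known, take $K=1$, $m=J$, $\lambda^2=\log(1/\delta)$, $n'\asymp N$ and the partition of Appendix D. Theorems 1(a) and 2 then give $O((\log(1/\delta)/N)^{\nu/(2\nu+d)})$.

## 5 Discussion

For Matérn kernels, we have determined the asymptotically optimal simple regret when the kernel is unknown. The logarithmic factor in the analysis of MVR becomes an iterated logarithm, which is unavoidable for almost every smoothness.

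The results have several limits. The optimality statements concern the Matérn family. For other kernels, including the squared exponential, we prove only the upper bound of Theorem 2. The $o(1)$ terms may decay very slowly, and we make no claim about practical budgets. Unlike MVR, our algorithm must know $N$. The exact constant for the expected regret remains open.

## Appendix A: Proof of Theorem 1

Inner products and norms are those of $H_k$. Let

$$
\phi(x)=k(\cdot,x),\qquad V=I+\lambda^{-2}\sum_{j\le n}\phi(x_j)\otimes\phi(x_j),\qquad \psi(x)=V^{-1/2}\phi(x).
$$

The feature space form of the posterior is

$$
\sigma_n(x)=\|\psi(x)\|,\qquad \Delta_n(x,x')=\|\psi(x)-\psi(x')\|,\qquad [Z_n(x)]_j=\lambda^{-2}\langle\psi(x),\psi(x_j)\rangle.
$$

For $a,a'\in H_k$ define

$$
\xi(a)=\frac1{R\lambda}\sum_j\langle a,\psi(x_j)\rangle\epsilon_j,\qquad
\langle a,a'\rangle_*=\frac1{\lambda^{2}}\sum_j\langle a,\psi(x_j)\rangle\langle a',\psi(x_j)\rangle=\langle a,(I-V^{-1})a'\rangle .
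$$

Note that $\|a\|_*\le\|a\|$. The prediction error is

$$
e(x):=\mu_n(x)-f(x)=-\langle\psi(x),V^{-1/2}f\rangle+\frac R\lambda\,\xi(\psi(x)). \tag{4}
$$

Put $b_i=\|V^{-1/2}\psi(c_i)\|$ and $v_i=\|\psi(c_i)\|_*=\lambda\|Z_n(c_i)\|$. Then $b_i^2+v_i^2=\sigma_n^2(c_i)\le s^2$, which is the variance decomposition of Vakili et al. Since $\|\psi(x_j)\|\le s$, Assumption 2 gives

$$
\mathbb Ee^{\xi(a)}\le e^{\|a\|_*^2/2}\qquad\text{whenever }\|a\|\le\tau. \tag{5}
$$

We also have $\beta>1$ and $e^{-\beta^2/2}\le\delta m/J$. Let $i^*$ be the index of the cell containing $x^*$.

**Oscillation within a cell.** There is $C_1=C_1(C_0)$ such that, if $\tau\ge\beta$,

$$
\mathbb P\Big(\sup_{x\in\bar A_i}|\xi(\psi(x)-\psi(c_i))|>C_1us\beta\Big)\le e^{-2\beta^2}. \tag{6}
$$

To prove this, take $2^{-j}us$-nets of $A_i$ with at most $C_0^j$ points, starting from $\{c_i\}$ at level $0$. Link each point at level $j\ge1$ to a point at level $j-1$ within distance $2^{1-j}us$. Apply (1) to both signs of each link, with $y=2\beta^2+j\log(4C_0)$.

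The total failure probability is at most $2e^{-2\beta^2}\sum_{j\ge1}4^{-j}\le e^{-2\beta^2}$. Outside the failure event, each link at level $j$ contributes at most $Cj2^{-j}us\beta$. Summing over $j$ and using continuity proves (6).

**Part (a).** Call a cell bad if $\sup_{\bar A_i}|\xi(\psi(x))|>(C_1+6)s\beta$. By (1) and (6), a given cell is bad with probability at most $3e^{-2\beta^2}\le\frac38\delta m/J$. By Markov's inequality, with probability at least $1-\delta$, the cell $i^*$ is not bad and fewer than $m$ cells are bad.

On this event, some listed cell $i$ is not bad and has $U_i\ge U_{i^*}$. On both cells, (4) gives $|e|\le Bs+(C_1+6)R\beta s/\lambda$. Moreover,

$$
\mu_n(z_i)\ge U_i\ge U_{i^*}\ge\mu_n(x^*)-R\beta s/\lambda.
$$

These inequalities prove (a).

**Part (b).** Set

$$
\varepsilon=s\sqrt{B^2+R^2\beta^2/\lambda^2},\qquad p=\lceil16/\eta^2\rceil,\qquad \zeta=\frac{\eta^4}{8p},\qquad a_i=\frac{\psi(c_i)}{v_i+\eta s}.
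$$

Then $\|a_i\|_*\le1$ and $\|a_i\|\le1/\eta$. Every requirement below on $u$, $\beta$, $m/\Lambda$ or $\tau/\beta$ is met by taking $C_\eta$ large.

We start with a counting bound. If $\|a\|\le1$ and $t\ge2u$, then

$$
\#\{i:|\langle a,\psi(c_i)\rangle|>ts\}\le4\Lambda/t^2. \tag{7}
$$

Indeed, $|\langle a,\psi(x)\rangle|\ge ts/2$ throughout any such cell. By balance, its design points contribute at least $t^2/(4\Lambda)$ to $\|a\|_*^2\le1$.

We next bound the numbers of three kinds of exceptional cells.

*Rough cells* are those for which the event in (6) occurs. By Markov's inequality, the probability that there are at least $m/3$ of them is at most $3(J/m)e^{-2\beta^2}\le3\delta e^{-3\beta^2/2}$. On the closure of a cell that is not rough,

$$
|e(x)-e(c_i)|\le(1+C_1)u\varepsilon\le\eta\varepsilon. \tag{8}
$$

*Biased cells* are those with $|\langle\psi(c_i),V^{-1/2}f\rangle|>\eta Bs$. By (7), there are at most $4\Lambda/\eta^2<m/3$ of them.

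*Lucky cells* are those with $\xi(a_i)>\theta'$, where $\theta'=\theta+\eta\beta\le2\beta$. Apply (7) with $a=(I-V^{-1})\psi(c_i)/s$ and $t=\zeta$. It shows that, for each $i$, all but $4\Lambda/\zeta^2$ indices $i'$ satisfy

$$
|\langle a_i,a_{i'}\rangle_*|\le\eta^2/(8p).
$$

Call an ordered $p$-tuple of indices *spread* if this inequality holds for every two of its positions. The sum $a$ of the corresponding vectors then satisfies $\|a\|_*^2\le p(1+\eta^2/8)$ and $\|\theta'a\|\le\tau$. By (5), all cells of a given spread tuple are lucky with probability at most

$$
\exp\Big(-p\theta'^2+\tfrac12p\theta'^2(1+\eta^2/8)\Big)\le\Big(\frac mJ\,e^{-\eta^2\beta^2/4}\Big)^p .
$$

If at least $m/3$ cells are lucky, choosing indices one at a time produces at least $(m/3-4p\Lambda/\zeta^2)^p\ge(m/6)^p$ spread tuples of lucky cells. There are at most $J^p$ tuples in all. By Markov's inequality, this event has probability at most $(6e^{-\eta^2\beta^2/4})^p\le e^{-2\beta^2}$.

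Finally, $i^*$ is rough with probability at most $e^{-2\beta^2}$. By (5), the inequality

$$
\xi(a_{i^*})\ge-\sqrt{2\log(1/\delta)}-\eta\beta \tag{9}
$$

fails with probability at most $\delta e^{-\eta^2\beta^2/2}$.

The failure probabilities sum to at most $\delta$. We may therefore assume that fewer than $m$ cells are exceptional, that $i^*$ is not rough, and that (9) holds.

For $0\le t\le\beta$ we have $(t+\eta\beta)(v_i+\eta s)\le tv_i+3\eta\beta s$. Together with (4) and (8), this gives, for every cell that is not exceptional,

$$
U_i-f(z_i)=e(z_i)-R\theta v_i/\lambda\le5\eta\varepsilon .
$$

For the cell $i^*$, the same inequality, (9) and Cauchy–Schwarz give

$$
U_{i^*}\ge f(x^*)-Bb_{i^*}-\frac{R\beta}\lambda v_{i^*}-4\eta\varepsilon\ge f(x^*)-(1+4\eta)\varepsilon .
$$

If $i^*$ is listed, then $\mu_n(z_{i^*})\ge\mu_n(x^*)$ and (8) give $f(z_{i^*})\ge f(x^*)-2\eta\varepsilon$. Otherwise some listed cell $i$ is not exceptional and has $U_i\ge U_{i^*}$. Then $f(z_i)\ge f(x^*)-(1+9\eta)\varepsilon$. ∎

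## Appendix B: Proof of Theorem 2

By Theorem 1, with probability at least $1-\delta$ the list of the given model contains a point with regret at most $E$.

Consider round $j$ of halving for this model, and condition on the past. Since $n'\ge8m$, we have $n_j\ge n'(3/2)^{j-1}/(16m)$. Put

$$
\ell_j=\log(3\cdot2^j/\delta),\qquad t_j=R\sqrt{2\ell_j/n_j}+2\ell_j/(\tau_0n_j).
$$

By (1), the best remaining entry is underestimated by more than $t_j$ with probability at most $e^{-\ell_j}$. By (1) and Markov's inequality, the probability that at least half of the entries are overestimated by more than $t_j$ is at most $2e^{-\ell_j}$.

Suppose that neither event occurs. Then either the best entry survives, or some survivor has at least as large an average and is overestimated by at most $t_j$. In both cases the best remaining value drops by at most $2t_j$.

Summing over the rounds, the total drop is at most $C(R\sqrt Q+Q/\tau_0)$ with probability at least $1-\delta$. In Step 4, apply (1) to both signs and all finalists, with $y=\log(2K/\delta)$. This bounds the last loss by a quantity of the same form, with probability at least $1-\delta$. ∎

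## Appendix C: Proof of Proposition 1

Write $c=c_{\nu,l}$ and $\hat\kappa(\omega)=\int\kappa(y)e^{\mathrm i\omega\cdot y}dy$. Fix an integer $q\ge\max\nu$. Call $\kappa$ a *filter* if $\int\kappa P=P(0)$ for all polynomials $P$ of degree at most $q$. For a filter in the Schwartz class, $1-\hat\kappa(\omega)=O(|\omega|^{q+1})$. Hence

$$
\mathcal E_\nu(\kappa)=\int\Big(|1-\hat\kappa(\omega)|^2|\omega|^{-2\nu-d}+|\hat\kappa(\omega)|^2\Big)d\omega
$$

is finite and continuous in $\nu$.

**Nearly optimal filters.** The integrand is minimized pointwise by $\hat\kappa=(1+|\omega|^{2\nu+d})^{-1}$, and the resulting integral is $I_\nu$. Use smooth radial cutoffs to make this minimizer equal to $1$ near the origin and to $0$ near infinity. By dominated convergence, this gives Schwartz filters with $\mathcal E_\nu$ arbitrarily close to $I_\nu$.

Schwartz filters form a closed affine subspace of finite codimension, on which $\mathcal E_\nu$ is continuous. Since $C_c^\infty$ is a dense linear subspace of the Schwartz space, compactly supported filters are dense in this affine subspace. By compactness in $\nu$, for every $\eta>0$ there is a finite set of $C_c^\infty$ filters that contains, for each $\nu$, one with $\mathcal E_\nu\le(1+\eta)I_\nu$.

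**Filters near the boundary.** By convexity of the pieces of $\mathcal X'$, there is $r_0>0$ such that, for all $x\in\mathcal X'$ and all small $t$, the set $(\mathcal X'-x)/t$ contains a ball of radius $r_0$ inside the unit ball.

Any linear functional on polynomials of degree at most $q$ can be written as $P\mapsto\int\kappa P$, where $\kappa$ is a polynomial times a fixed nonnegative smooth bump translated to that ball. The Gram matrix involved is positive definite, uniformly in the position of the ball. Each derivative of $\kappa$ is therefore bounded by a constant times the norm of the functional.

**The variance.** We have $\sigma_n(x)=\sup\{g(x):\langle g,Vg\rangle\le1\}$. By Cauchy–Schwarz, any weights $w\in\mathbb R^n$ satisfy

$$
\sigma_n^2(x)\le\Big\|\phi(x)-\sum_jw_j\phi(x_j)\Big\|^2+\lambda^2\|w\|^2=\int|1-W|^2S+\lambda^2\|w\|^2, \tag{10}
$$

where $W(\omega)=\sum_jw_je^{\mathrm i\omega\cdot(x_j-x)}$.

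Suppose first that $\operatorname{dist}(x,\partial\mathcal X')>1/\log N$. Take a nearly optimal filter $\kappa$. Since $h$ is polynomially small in $N$, we have $x+h\operatorname{supp}\kappa\subset\mathcal X'$ for large $N$. Put $w_j=(\rho h^d)^{-1}\kappa((x_j-x)/h)$ on the first lattice, and $w_j=0$ on the second.

The spacing $a=\rho^{-1/d}$ satisfies $a/h\le N^{-c'}$ for some $c'>0$. For $|\omega|\le\pi/a$ and every fixed $p$, Poisson summation gives $W(\omega)=\hat\kappa(h\omega)+O((a/h)^p)$. For the other $\omega$, both $W$ and $\hat\kappa$ are $O(1)$. Taking $p$ large, we obtain

$$
\int|W(\omega)-\hat\kappa(h\omega)|^2S(\omega)\,d\omega=O\big((a/h)^{2p}+a^{2\nu}\big)=o(h^{2\nu}).
$$

By a Riemann sum, Plancherel's identity and (3),

$$
\lambda^2\|w\|^2=(1+o(1))\frac{\lambda^2\|\kappa\|_{L^2}^2}{\rho h^d}=(1+o(1))\,ch^{2\nu}\int|\hat\kappa|^2.
$$

Since $S(\omega)\le c|\omega|^{-2\nu-d}$, (10) gives $\sigma_n^2(x)\le(1+o(1))ch^{2\nu}\mathcal E_\nu(\kappa)\le(1+\eta+o(1))s_0^2$. Here $\eta$ is arbitrary.

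Now suppose that $\operatorname{dist}(x,\partial\mathcal X')\le1/\log N$. Repeat the calculation with the second lattice, a boundary filter and the bandwidth $h'=h(\log N)^{-1/(4d)}$. This gives

$$
\sigma_n^2(x)\le Ch'^{2\nu}+\frac{C\lambda^2}{\rho\sqrt{\log N}\,h'^d}=o(h^{2\nu}).
$$

**The increments.** Let $t=(x'-x)/h$, so that $|t|\le1$. Choose $\kappa$ as in the boundary construction, supported in $(\mathcal X'-x)/h$, to represent $P\mapsto P(t)-P(0)$. Then $\|\kappa\|_{L^1}\le C|t|$.

Put $D(\omega)=e^{\mathrm i\omega\cdot t}-1-\hat\kappa(\omega)$. For $|\omega|\le1$, Taylor expansion gives $|D(\omega)|\le C|t||\omega|^{q+1}$. For $|\omega|\ge1$, we have $|D(\omega)|\le C(|t||\omega|)^{\nu_0}$.

Any $g$ with $\langle g,Vg\rangle\le1$ satisfies $\|g\|_{H_k}\le1$, and $|g|\le2s_0$ on $\mathcal X'$ for large $N$. Subtracting and adding $\int\kappa(y)g(x+hy)\,dy$ gives

$$
|g(x')-g(x)|\le2s_0\|\kappa\|_{L^1}+\Big(ch^{2\nu}\int|D(\omega)|^2|\omega|^{-2\nu-d}d\omega\Big)^{1/2}\le Cs_0|t|^{\nu_0}.
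$$

The supremum of the left side over such $g$ is $\Delta_n(x,x')$. ∎

## Appendix D: Proof of Theorem 3

Fix $\eta\in(0,1/4)$. We construct an algorithm with regret at most $(1+C\eta)\bar r_N$, where $C$ is absolute. The guarantee will hold for all $(\nu,l,B,R)\in[2\eta,1/(2\eta)]^4$, $\tau_0\ge\eta$ and $N\ge N_0(\eta,\mathcal X)$. The theorem then follows by letting $\eta=\eta_N\to0$ slowly enough that $N\ge N_0(\eta_N,\mathcal X)$ for all large $N$. Implied constants below may depend on $\eta$ and $\mathcal X$.

**The design.** Cut $\mathcal X$ by parallel hyperplanes into $M=\lceil1/\eta\rceil$ closed slabs of equal volume. Let $\mathcal X'$ be the union of $\lceil M(1-(1-\eta)\delta)\rceil$ slabs chosen uniformly at random. Then

$$
\mathbb P(x^*\notin\mathcal X')\le(1-\eta)\delta,\qquad|\mathcal X'|\le(1+4\eta)(1-\delta)|\mathcal X|. \tag{11}
$$

There are finitely many possible sets $\mathcal X'$, so all estimates are uniform over them. We run Algorithm 1 on $\mathcal X'$, using the lattice design of density $\rho=(1-\eta)N/|\mathcal X'|$.

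**The models.** Take a grid in $[\eta,1/\eta]^4$, with spacing $1/(L_N\log N)$ in $\nu$ and $1/L_N$ in each of $l,B,R$. It has $K\asymp L_N^4\log N$ points. Put $n'=\lfloor N/(KL_N)\rfloor$. The total number of samples is then at most $(1-\eta+o(1))N\le N$.

For each grid point, use its Matérn kernel and its value of $R$, and set

$$
\lambda^2=\frac\alpha{1-\alpha}\,\frac{R^2\beta_N^2}{B^2},\qquad s=(1+\eta)s_0,
$$

with $h$ and $s_0$ as in (3). Let $\{c_i\}$ be a maximal $u_0h$-separated subset of $\mathcal X'$, where $u_0\le1/2$ is a constant to be chosen. Let the $A_i$ be its Voronoi cells in $\mathcal X'$. Then $J\asymp h^{-d}$. Set $m=\lceil J/(KL_N^2)\rceil$.

Each cell has Euclidean diameter at most $2u_0h$. It can be split into at most $C_0^j$ sets of diameter at most $2^{-j/\nu_0}\cdot2u_0h$, where $C_0$ depends only on $d$ and $\nu_0$. By Proposition 1, Assumption 3 holds with $u=1/C_\eta$ once $u_0$ is small enough.

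Each cell also contains a ball of radius $r_0u_0h/3$. It therefore contains at least a constant times $\rho h^d\asymp\lambda^2/s^2$ design points. The partition is thus $\Lambda$-balanced with $\Lambda=O(1)$.

**A correct model.** Round the true $\nu$ down, $l$ to the nearest grid value, and $R$ up. Denote the results by $\nu',l',R'$, and the spectral density by $S'$. With $a=2\nu/l^2$ and $a'=2\nu'/l'^2$,

$$
\frac{S(\omega)}{S'(\omega)}=\frac{c_{\nu,l}}{c_{\nu',l'}}\Big(\frac{a'+|\omega|^2}{a+|\omega|^2}\Big)^{\nu'+d/2}(a+|\omega|^2)^{\nu'-\nu}\le1+o(1),
$$

uniformly in $\omega$. Hence the norm of $f$ in the rounded RKHS is at most a grid value $B'=(1+o(1))B$.

Since $|\nu-\nu'|\log N\to0$, rounding changes $\bar r_N$ by a factor $1+o(1)$. We may therefore assume that the true parameters lie on the grid.

**The regret.** Condition on $\mathcal X'$, and suppose that $x^*\in\mathcal X'$. Apply Theorem 2 with confidence parameter $\delta'=\eta\delta/3$. We have $\log(J/m)=(1+o(1))L_N$, so $\beta=(1+o(1))\beta_N\to\infty$.

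The quantities $m$, $n'/m$ and $\tau$ grow polynomially in $N$. The hypotheses of Theorem 1(b) and Theorem 2 therefore hold for large $N$. Also,

$$
Q=O\Big(\frac{h^{-d}\beta_N^2}{NL_N}\Big)=O(s^2/L_N),
$$

so $R\sqrt Q+Q/\tau_0=o(s)$.

Finally, $B^2+R^2\beta_N^2/\lambda^2=B^2/\alpha$. With conditional probability at least $1-\eta\delta$, we thus have

$$
r_N\le(1+o(1))(1+9\eta)(1+\eta)\,s_0B/\sqrt\alpha .
$$

By (3), (11) and (2),

$$
\frac{s_0^2B^2}\alpha=\frac{I_\nu\,(c_{\nu,l}B^2)^\alpha}{\alpha^\alpha(1-\alpha)^{1-\alpha}}\Big(\frac{R^2\beta_N^2}{(2\pi)^d\rho}\Big)^{1-\alpha}\le\frac{1+4\eta}{1-\eta}\,\bar r_N^{\,2}.
$$

The total failure probability is at most $(1-\eta)\delta+\eta\delta=\delta$. ∎

## Appendix E: Proof of Theorem 4

Put $\zeta=\eta/8$. Suppose that $\mathcal V$ has outer measure greater than $(\log N)^{-\zeta^2/2}$. We derive a contradiction for large $N$. All estimates are uniform over algorithms and over $\delta$. We may assume that the algorithm takes exactly $N$ samples. Its *history* includes its internal randomization and its output.

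**Step 1: Bumps.** For $t>0$ we have $\int(t+|\omega|^{2\nu+d})^{-1}d\omega=t^{\alpha-1}I_\nu$. Differentiating at $t=1$ shows that $\tilde G_*=I_\nu^{-1}(1+|\omega|^{2\nu+d})^{-1}$ satisfies

$$
G_*(0)=1,\qquad\int|\tilde G_*|^2=\frac{1-\alpha}{I_\nu},\qquad\int|\omega|^{2\nu+d}|\tilde G_*|^2=\frac\alpha{I_\nu}.
$$

The space $C_c^\infty$ is dense in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, on which evaluation at $0$ is continuous. So there is a real $G\in C_c^\infty$ with $G(0)=1$ for which both integrals are less than $1+\eta/4$ times these values. By continuity in $\nu$ and compactness, finitely many such functions serve all $\nu\in[\nu_-,\nu_+]$.

Define the width $h=h(\nu)$ and the bump centered at $z$ by

$$
h^{2\nu}=\frac{\alpha\,\bar r_N^{\,2}}{c_{\nu,l}I_\nu B^2},\qquad g_z(x)=(1-\eta/2)\,\bar r_N\,G\Big(\frac{x-z}h\Big).
$$

By (2),

$$
h\asymp(\beta_N^2/N)^{1/(2\nu+d)},\qquad\bar r_N^{\,2}h^d=\frac{I_\nu}{1-\alpha}\,\frac{(1-\delta)R^2|\mathcal X|\beta_N^2}{(2\pi)^dN}. \tag{12}
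$$

For large $N$, a change of variables gives

$$
\|g_z\|_{H_k}^2\le\frac{(1-\eta/2)^2\,\bar r_N^{\,2}}{c_{\nu,l}h^{2\nu}}\int|\tilde G|^2\Big(\frac{2\nu h^2}{l^2}+|\omega|^2\Big)^{\nu+d/2}d\omega\le B^2 .
$$

Plancherel's identity and (12) give

$$
A:=\frac{N\|g_0\|_{L^2}^2}{R^2|\mathcal X|}\le(1-4\zeta)(1-\delta)\beta_N^2. \tag{13}
$$

If $\nu\in\mathcal V$, $z\in\mathcal X$ and $f=g_z$, then $g_z(\hat x_N)\le0$ implies $r_N>(1-\eta)\bar r_N$. This event therefore has probability at most $\delta$.

**Step 2: Separated scales.** Take a maximal subset of $\mathcal V$ with spacing at least $C'L_N/\log N$, where $C'$ is a large constant. Its size $K$ satisfies

$$
(\log N)^{1-\zeta^2/2}/L_N\lesssim K\lesssim\log N .
$$

By (12), its elements can be ordered so that their widths satisfy $h_{i+1}\le h_i/\log^5N$. All widths are polynomially small in $N$. Denote the corresponding bumps by $g_{i,z}$ and the quantities in (13) by $A_i$.

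Let $\varphi_i(y)=g_{i,0}(-y)^2/\|g_{i,0}\|_{L^2}^2$. This is a probability density with $\|\nabla\varphi_i\|_{L^1}\le C/h_i$. Define the sampling density at scale $i$ by

$$
D_i(z)=\frac{|\mathcal X|}N\sum_{n=1}^N\varphi_i(z-x_n),\qquad\text{so that}\qquad\frac1{R^2}\sum_{n=1}^Ng_{i,z}(x_n)^2=A_iD_i(z).
$$

Partition $\mathbb R^d$ into cubes of side $H_i=h_i\log^3N$. Let $\bar D_i(z)$ be the average of $D_i$ over the cube containing $z$. Set

$$
t_1=\frac{1+\zeta}{1-\delta},\qquad t_2=\frac{1+2\zeta}{1-\delta},\qquad F_i=\{z:\bar D_i(z)\le t_1,\ D_i(z)>t_2\}.
$$

**Step 3: Samples cannot concentrate at every scale.** We claim that, for every sequence of queries,

$$
\sum_{i=1}^K|F_i|\le C|\mathcal X|. \tag{14}
$$

Let $\chi(t)=t/(1+t)$ and $\Phi(D)=|\mathcal X|^{-1}\int_{\mathbb R^d}\chi(D(z))\,dz$. On $[0,\infty)$, the function $\chi$ is concave and 1-Lipschitz. Both $D_i$ and $\bar D_i$ have integral $|\mathcal X|$, so $\Phi$ maps them into $[0,1]$. We have the identity

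$$
\chi(b)+\chi'(b)(a-b)-\chi(a)=\frac{(a-b)^2}{(1+b)^2(1+a)}.
$$

The right side is nonnegative, and it is at least $\zeta^2/64$ when $b\le t_1$ and $a\ge t_2$. Substitute $a=D_i(z)$ and $b=\bar D_i(z)$, and integrate. The linear term vanishes on each cube, so

$$
\Phi(\bar D_i)-\Phi(D_i)\ge\frac{\zeta^2|F_i|}{64|\mathcal X|}. \tag{15}
$$

Next, a point with density $\bar D_{i+1}/|\mathcal X|$ can be generated in three steps. Choose a query uniformly, add a displacement with density $\varphi_{i+1}$, and resample uniformly within the resulting cube. The query moves by at most $CH_{i+1}$. Therefore

$$
\|\varphi_i*\bar D_{i+1}-D_i\|_{L^1}\le C|\mathcal X|H_{i+1}/h_i\le C|\mathcal X|/\log^2N .
$$

By Jensen's inequality and the Lipschitz property,

$$
\Phi(\bar D_{i+1})\le\Phi(\varphi_i*\bar D_{i+1})\le\Phi(D_i)+C/\log^2N. \tag{16}
$$

Summing (15) over $i$ and telescoping with (16) proves (14).

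Now run the algorithm on $f=0$. By (14), there is an index $i$ for which the expectation of $|F_i|$ is at most $C|\mathcal X|/K$. Fix this index and drop it from the notation. Draw $z$ uniformly from the union of the cubes of side $H$ that are contained in $\mathcal X$. This union has volume $(1-o(1))|\mathcal X|$.

**Step 4: Stopped bumps.** Put

$$
w_1=\sqrt{2(1-\zeta)L_N},\qquad w_2=\sqrt{2(1-\zeta)\log(1/\delta)}\;\mathbf 1\{\delta\le1/L_N\},\qquad T=(w_1+w_2)^2 .
$$

Then $T\ge(1-\zeta-o(1))\beta_N^2$. By (13), $At_2\le(1-2\zeta)\beta_N^2\le T$ for large $N$. Define

$$
b_n(z)=g_z(x_n)\,\mathbf 1\Big\{\sum_{j\le n}g_z(x_j)^2\le R^2T\Big\}.
$$

This quantity is determined before $y_n$ is observed, and $\sum_nb_n(z)^2\le R^2T$.

For $\vartheta\in[0,1]$, let $P^\vartheta$ be the joint law of $z$ and the history when $y_n=\vartheta b_n(z)+\epsilon_n$. Under $P^0$, the point $z$ is independent of the history. On the event $\{D(z)\le t_2\}$ the bump is never stopped. On that event, $P^1$ therefore agrees with the law in which $f=g_z$.

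Let $\vartheta\ne\vartheta'$ and $w=|\vartheta-\vartheta'|\sqrt T$. Under $P^\vartheta$,

$$
\log\frac{dP^\vartheta}{dP^{\vartheta'}}=\frac{\vartheta-\vartheta'}{R^2}\sum_nb_n(z)\epsilon_n+\frac{(\vartheta-\vartheta')^2}{2R^2}\sum_nb_n(z)^2 .
$$

The first term has mean zero and variance at most $w^2$. The second is at most $w^2/2$. By Chebyshev's inequality, every event $E$ satisfies

$$
P^\vartheta(E)\le e^{(1+\zeta)w^2/2}P^{\vartheta'}(E)+\frac4{\zeta^2w^2}. \tag{17}
$$

**Step 5: The contradiction.** Take $\vartheta=w_1/\sqrt T$. The following four events cover the sample space:

$$
E_1=\{\bar D(z)>t_1\},\qquad E_2=\{z\in F\},
$$

$$
E_3=\{g_z(\hat x_N)>0\},\qquad E_4=\{D(z)\le t_2,\ g_z(\hat x_N)\le0\}.
$$

*The event $E_1$.* Markov's inequality gives $P^0(E_1)\le1/t_1+o(1)$. This event depends on $z$ only through its cube, so we condition on the cube.

Let $\Pi_z$ be the likelihood ratio of the history under $P^\vartheta$, given $z$, with respect to its law under $P^0$. The product $\Pi_z\Pi_{z'}$ equals the likelihood ratio for the means $\vartheta(b_n(z)+b_n(z'))$, multiplied by

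$$
\exp\Big(\frac{\vartheta^2}{R^2}\sum_nb_n(z)b_n(z')\Big).
$$

Hence $\mathbb E^0[\Pi_z\Pi_{z'}]=1$ when the two bumps have disjoint supports. In all cases, $\mathbb E^0[\Pi_z\Pi_{z'}]\le e^{w_1^2}\le\log^2N$.

Two independent uniform points of the cube give overlapping supports with probability $O((h/H)^d)=O(\log^{-3}N)$. Thus, given the cube, the law of the history under $P^\vartheta$ has $\chi^2$-divergence $O(1/\log N)$ from its law under $P^0$. It follows that $P^\vartheta(E_1)\le1/t_1+o(1)$.

*The events $E_2$ and $E_3$.* The choice of scale gives $P^0(E_2)=O(1/K)$. Independence gives $P^0(E_3)=O(h^d)$. By (17) with $\vartheta'=0$,

$$
P^\vartheta(E_2\cup E_3)\le C(\log N)^{1-\zeta^2}\big(K^{-1}+h^d\big)+o(1)=o(1).
$$

*The event $E_4$.* Steps 1 and 4 give $P^1(E_4)\le\delta$. If $\delta>1/L_N$, then $\vartheta=1$. Otherwise, (17) with $\vartheta'=1$ gives $P^\vartheta(E_4)\le\delta^{\zeta^2}+o(1)=o(1)$. In both cases, $P^\vartheta(E_4)\le\delta+o(1)$.

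Adding the four bounds,

$$
1\le\frac{1-\delta}{1+\zeta}+\delta+o(1)\le1-\frac{\zeta}{2(1+\zeta)}+o(1).
$$

This is impossible for large $N$. Since $\zeta^2/2=\eta^2/128$, the theorem follows. ∎

## Appendix F: Proof of Corollary 1

Write $a_N=(L_N/N)^{\nu/(2\nu+d)}$.

**Upper bound.** Run the algorithm of Theorem 3 twice, each time with budget $N'=\lfloor N/3\rfloor$. Use $\delta=1/\log N$ in the first run and $\delta=1/N'$ in the second. Sample each of the two outputs $\lfloor N/6\rfloor$ times, and return the one with the larger average.

The first regret is $O(a_N)$, except with probability $1/\log N$. The second is $O(a_N\sqrt{\log N})$, except with probability $1/N'$. Both are at most $2B$. The smaller of the two therefore has expectation at most

$$
O(a_N)+\frac{O(a_N\sqrt{\log N})}{\log N}+\frac{2B}{N'}=O(a_N).
$$

The noise variance is at most $R^2$, so the final comparison adds $O(R/\sqrt N)=O(a_N)$ in expectation.

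**Lower bound.** Take $\delta=\eta=1/2$ in Theorem 4, so that $\bar r_N\asymp a_N$. Let $\mathcal V_N$ be the set in that theorem for budget $N$.

Suppose that the worst-case expected regret at some $\nu\in[\nu_-,\nu_+]$ is $o(a_N)$. By Markov's inequality, $\nu\in\mathcal V_N$ for all large $N$. Each set $\bigcap_{N\ge N_0}\mathcal V_N$ has measure zero by Theorem 4. A countable union over $N_0$, and over intervals exhausting $(0,\infty)$, completes the proof. ∎
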